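\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\opP}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
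\DeclareMathOperator{\Diag}{Diag}

\title{Which Smooth Adaptive Metrics Are Safe for Distributed Projection Algorithms over Noisy Directed Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents that seek a common point of convex sets by alternating a local projection with a noisy consensus step of diminishing size. Adaptive filters often project in a metric $H(x)$ computed from the current estimate $x$. In a network, agents that follow such a rule use different metrics for as long as they disagree. Call a rule \emph{safe} if the agents converge almost surely to a common solution whenever the constraint sets are uniformly bounded, vary slowly and contain a common ball, and the expected graphs are deterministic and strongly connected, with weights bounded away from zero. We prove that a smooth rule is safe if and only if, up to a positive scalar function, it is the Hessian of a function whose Bregman divergence is quasiconvex in its second argument. Any other smooth rule fails on each such network for suitable constraints, and it deadlocks some directed ring with fixed constraints. Whether a given graph admits a deadlock, for some weights and constraints, depends on the graph only through the length of its longest directed cycle. For sparsity-promoting proportionate updates, the result shows that the IPNLMS rule is unsafe, whereas a common positive, smooth and concave gain on nonnegative coefficients is safe.
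\end{abstract}

\section{Introduction}\label{sec:intro}
We consider multiagent systems in which every agent holds a private, possibly time-varying, convex constraint, and the agents must agree on a point that satisfies these constraints. They communicate over noisy links whose graph is directed and changes with time. Set-theoretic adaptive filtering and distributed learning over wireless networks are typical sources of such problems.

The usual solvers alternate a \emph{local step}, such as a projection, with a \emph{consensus step} \cite{NOP,ACYS}. Agrawal, Cavalcante and Sta\'nczak \cite{ACS} give a framework of this kind for unbalanced networks and over-the-air computation. They require each local algorithm to generate quasi-Fej\'er monotone sequences, and their analysis measures the progress of all agents in one Euclidean norm. In their application, sparse estimates save transmit energy.

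A standard way to exploit sparsity is to project in a metric that depends on the current estimate, as proportionate filters do \cite{Dutt,BG,YY}. For a fixed constraint, an isolated agent that does so becomes feasible in one step and then stops, so its iterates are quasi-Fej\'er monotone. In a network, however, each agent evaluates the metric at its own estimate. This raises the question studied here: \emph{which rules for computing the metric from the estimate preserve convergence?}

The closest results known to us give sufficient conditions. Variable-metric Fej\'er theory controls the variation of a single sequence of metrics \cite{YY,CV}, and the analysis of distributed variable-metric projections in \cite{CSKT} uses a matrix common to all nodes. Distributed mirror descent allows a state-dependent geometry, but it presupposes a Bregman divergence and assumes convexity in the second argument \cite{SJ,DBNB}, a property studied in \cite{BB}. Agent-dependent preconditioners are also known to bias gradient methods; see, e.g., \cite{ST}. We are not aware of a necessary and sufficient condition.

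This paper makes three contributions. First, Theorem~\ref{thm:main} characterizes the smooth rules that converge for all bounded, slowly varying problems with a common interior ball, over all networks satisfying Assumption~\ref{as:net}. Convergence itself forces a Bregman structure, and the exact additional requirement is \emph{quasiconvexity} of the divergence, which is strictly weaker than the convexity assumed in \cite{SJ,DBNB}. Second, Theorem~\ref{thm:graph} determines the graphs on which a given rule can deadlock with fixed constraints, and shows that deadlocks on rings can withstand channel noise. Third, Section~\ref{sec:appl} turns the characterization into explicit tests for proportionate updates.

Several tools come from the theory of revealed preference. Our uphill cycles are violations of cyclic quasimonotonicity \cite{DH}, a form of Houthakker's axiom \cite{Hou}. The link between closed uphill curves and integrability of a single vector field is due to Ville; see \cite{HR}. Approximating convex level sets by those of a convex function is an idea found in \cite{Kan}. Hessian and conformally Hessian metrics are familiar from mirror descent and information geometry \cite{GWS,Kur}, and Csisz\'ar \cite{Csi} derives Bregman projections from axioms of a different kind.

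\emph{Notation}: We use the Euclidean inner product and norm on $\R^M$, with $M\ge2$. The closed ball with center $y$ and radius $\rho$ is $\sB(y,\rho)$, and $\mathbf 1$ is the vector of ones. Smooth means $C^\infty$, and a function is quasiconvex if its sublevel sets are convex. For a symmetric positive definite $S$ and a nonempty closed convex $\sQ$, the projection $p=\opP^S_{\sQ}(x)$ in the norm $(v^TSv)^{1/2}$ is the unique $p\in\sQ$ with
\begin{equation}\label{eq:vi}
(\forall q\in\sQ)\quad \ip{S(x-p)}{q-p}\le0 .
\end{equation}
It is unchanged when $S$ is multiplied by a positive number.

\section{Distributed projections with adaptive metrics}\label{sec:general}

\subsection{System model and iteration}
Let $\sU\subset\R^M$ be nonempty, open and convex. A \emph{rule} is a smooth map $H$ from $\sU$ to the symmetric positive definite matrices. There are $N\ge2$ agents, and at time $i\ge0$ agent $k$ computes
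\begin{subequations}\label{eq:scheme}
\begin{align}
\psi_{k,i+1}&=\sum_{l}[W_i]_{kl}\lambda_{l,i}+\beta_in_{k,i}+b_{k,i},\label{eq:cons}\\
\lambda_{k,i+1}&=\opP^{H(\lambda_{k,i})}_{\sQ_{k,i+1}}(\psi_{k,i+1}).\label{eq:local}
\end{align}
\end{subequations}
Here $W_i:=(1-\beta_i)I+\beta_iA_i$ and, as in \cite{ACS}, $\beta_i=(i+1)^{-\alpha}$ with a fixed $\alpha\in(1/2,1]$. The matrix $A_i$ holds the expected link weights, and $n_{k,i}$ is the communication error. The vector $b_{k,i}$ is an optional perturbation of the kind used in superiorization. The scheme is \emph{noiseless} if $n_{k,i}=b_{k,i}=0$. The graph of a matrix $A$ has an edge $k\to l$ if $k\ne l$ and $A_{kl}>0$, that is, if $k$ listens to $l$.

\begin{assumption}[Network]\label{as:net}
(i) Each $A_i$ is deterministic and row-stochastic, and its graph is strongly connected. For some $\epsilon>0$, all diagonal entries and all nonzero entries of every $A_i$ are at least $\epsilon$.

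(ii) For some filtration $(\sF_i)$, the vectors $n_{k,i}$ and $b_{k,i}$ are $\sF_{i+1}$-measurable, $\E[n_{k,i}\mid\sF_i]=0$, and $\E[\norm{n_{k,i}}^2\mid\sF_i]\le\sigma^2<\infty$. Moreover, $\norm{b_{k,i}}\le\zeta_i$ for a deterministic summable sequence $(\zeta_i)$.
\end{assumption}

\begin{assumption}[Problem]\label{as:prob}
The sets $\sQ_{k,i}$ are deterministic, closed and convex. There are a compact convex set $\sX\subset\sU$, containing the deterministic initial points $\lambda_{k,0}$, and a ball $\sB(y,\rho)$ with $\rho>0$, such that:

(i) $\sB(y,\rho)\subset\sQ_{k,i}\cap\sX$ for all $k$ and $i$;

(ii) $\sQ_{k,i}\subset\sX$, and $\sup_{x\in\sQ_{k,i}}\dist(x,\sQ_{k,i+1})\to0$ as $i\to\infty$, for all $k$.
\end{assumption}

Following \cite{ACS}, the goal is a point of
\begin{equation}\label{eq:goal}
\tilde\sQ:=\overline{\bigcup_{j\ge0}\bigcap_{i\ge j}\bigcap_{k}(\sQ_{k,i}\cap\sX)} .
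\end{equation}
For fixed sets $\sQ_k\subset\sX$, this is $\bigcap_k\sQ_k$.

\begin{remark}
The error $n_{k,i}$ may depend on the estimates, so it can represent both the fading and the receiver noise of the over-the-air protocol in \cite{ACS}. A common interior ball is also assumed there to obtain convergence to a point. Assumption~\ref{as:prob}(ii) imposes no rate, and the sets need not converge.
\end{remark}

\subsection{Characterization of safe rules}
\begin{definition}[Safe rule]
The scheme \emph{succeeds} if, almost surely, all sequences $(\lambda_{k,i})_i$ and $(\psi_{k,i})_i$ converge to one and the same point of $\tilde\sQ$. A rule is \emph{safe} if \eqref{eq:scheme} succeeds, for every $N$, whenever Assumptions~\ref{as:net} and~\ref{as:prob} hold.
\end{definition}

\begin{definition}[Deadlock]
Let $A_i\equiv A$ and $\sQ_{k,i}\equiv\sQ_k$ satisfy the two assumptions. A \emph{deadlock} is a tuple $(x_1,\dots,x_N)$ of points, not all equal, such that the noiseless scheme started there has $\lambda_{k,i}=x_k$ for all $k$ and $i$.
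\end{definition}

The \emph{directed ring} has $A_{kk}=A_{k,k+1}=1/2$, with indices modulo $N$. The Bregman divergence of a function $f$ is
\[
D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]

\begin{theorem}\label{thm:main}
For a rule $H$, the following are equivalent.

(a) $H$ is safe.

(b) There is at least one sequence $(A_i)$ satisfying Assumption~\ref{as:net}(i), with $N\ge2$, for which the noiseless scheme succeeds on all problems satisfying Assumption~\ref{as:prob}.

(c) No directed ring has a deadlock, for any choice of sets.

(d) There are smooth functions $w>0$ and $f$ on $\sU$ such that $H=w\,\nabla^2f$ and, for every $y\in\sU$, the function $D_f(y,\cdot)$ is quasiconvex on $\sU$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:suff} and~\ref{app:nec}.
\end{proof}

\begin{remark}
The two parts of (d) correspond to the two steps of the scheme. The Hessian structure provides a potential, $D_f(y,\cdot)$, that short projection steps decrease. Quasiconvexity ensures that averaging does not leave the sublevel sets of this potential. By (b), no choice of network, however well connected, enlarges the class of rules that solve all these problems.
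\end{remark}

\begin{remark}\label{rem:strict}
Quasiconvexity is strictly weaker than convexity here. Take $f(x)=x_1^2/2+e^{x_2}$ on $(0,2)^2$ and put $u=x-y$. Then $D_f(y,\cdot)$ has gradient $(u_1,e^{x_2}u_2)$ and Hessian $\Diag(1,e^{x_2}(1+u_2))$, which is indefinite when $u_2<-1$. On the vector $(e^{x_2}u_2,-u_1)$, orthogonal to the gradient, the Hessian form equals
\[
e^{x_2}\big(e^{x_2}u_2^2+u_1^2(1+u_2)\big).
\]
This is positive for $u\ne0$: the case $u_2>-1$ is clear, and otherwise the bracket exceeds $u_2^2+4(1+u_2)\ge0$. At $u=0$ the Hessian is positive definite. Hence every critical point along a line is a strict local minimum, so $D_f(y,\cdot)$ is quasiconvex and $\nabla^2f$ is safe.
\end{remark}

\subsection{Abrupt changes, private rules and unbounded domains}
Safe rules also handle constraints that change abruptly, provided that the projection is relaxed.

\begin{proposition}\label{prop:stream}
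Let $H$ be safe, and suppose that Assumptions~\ref{as:net} and~\ref{as:prob} hold, except for Assumption~\ref{as:prob}(ii). With $S=H(\lambda_{k,i})$ and $\psi=\psi_{k,i+1}$, replace \eqref{eq:local} by
\[
\lambda_{k,i+1}=\opP^S_{\sX}\big((1-\mu)\psi+\mu\,\opP^S_{\sQ_{k,i+1}}(\psi)\big).
\]
There is $\mu_0\in(0,1]$, depending only on $H$, $\sX$, $y$ and $\rho$, such that this scheme succeeds for every $\mu\in(0,\mu_0]$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:suff}.
\end{proof}

\begin{corollary}\label{cor:rigid}
(i) Suppose that each agent uses its own rule, taken from a family $\mathcal H$ of rules on $\sU$. The scheme succeeds for all assignments of rules, whenever Assumptions~\ref{as:net} and~\ref{as:prob} hold, if and only if all members of $\mathcal H$ satisfy (d) with the same $f$.

(ii) If $\sU=\R^M$, the safe rules are exactly those of the form $H(x)=w(x)S$ with a constant matrix $S$.
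\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The proof of (i) gives a two-agent deadlock for any two constant metrics that are not proportional. Both local maps are idempotent, so they are quasi-Fej\'er generators in the literal sense of \cite[Def.~1]{ACS}. The consensus statement in \cite[Thm.~1]{ACS} therefore needs a stronger hypothesis. Its proof uses one, namely the Euclidean quasi-Fej\'er inequality along the \emph{networked} iterates.
\end{remark}

\section{Deadlocks and network topology}\label{sec:graph}
For fixed constraints the graph does matter. For $y\in\sU$, define
\[
F_y(x):=H(x)(x-y).
\]
If $H=\nabla^2f$, then $F_y$ is the gradient of $D_f(y,\cdot)$.

\begin{definition}[Uphill cycle]
Points $z_1,\dots,z_m\in\sU$, with $z_{m+1}:=z_1$, form an \emph{uphill cycle} of length $m$ if there is $y\in\sU$ such that $\ip{F_y(z_j)}{z_{j+1}-z_j}>0$ for all $j$.
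\end{definition}

\begin{theorem}\label{thm:graph}
Let $H$ be a rule.

(i) Let $\sG$ be a strongly connected graph on $N\ge2$ agents whose longest simple directed cycle has length $\ell$. A deadlock exists for some matrix with graph $\sG$ and some sets if and only if $H$ has an uphill cycle of length at most $\ell$.

(ii) Every uphill cycle $(z_1,\dots,z_m)$ is a deadlock of the directed ring with $m$ agents, for suitable sets. For these sets, let the noise satisfy Assumption~\ref{as:net}(ii), let $b_{k,i}=0$, and start the scheme at time $i_0$ from $\lambda_{k,i_0}=z_k$. Then
\[
\mathbb P(\lambda_{k,i}\to z_k\text{ for all }k)\ge1-C\sum_{i\ge i_0}\beta_i^2 ,
\]
where $C$ depends only on $H$, the cycle, the sets and $\sigma$.

(iii) Suppose that $x\mapsto F_y(x)-x$ is $\eta$-Lipschitz on $\sU$ for every $y\in\sU$, where $0<\eta<1$. Then there is no deadlock on a graph with $\ell\le1/\eta$. There is also none, for any $N$, if $A$ is reversible, i.e., if $p_kA_{kl}=p_lA_{lk}$ for some positive vector $p$.
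\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\begin{remark}
Consider $H(x)=\Diag(1+tx_1x_2,1,\dots,1)$ on $(0,1)^M$, with $0<t<1/3$. Part (iii) applies with $\eta=3t$, so no network with symmetric weights deadlocks. However, $\log(1+tx_1x_2)$ is not a sum of functions of one variable, so the rule is unsafe by Corollary~\ref{cor:prop}(i) below. Thus an arbitrarily small perturbation of the Euclidean metric can deadlock a long directed ring. Note that Theorem~\ref{thm:graph} concerns deadlocks only. We do not claim that their absence on one graph implies convergence on that graph.
\end{remark}

\section{Application to proportionate updates}\label{sec:appl}
Proportionate filters give coordinate $a$ a gain $g_a(x)>0$ that grows with the magnitude of $x_a$ \cite{Dutt,YY}. The corresponding rule is
\begin{equation}\label{eq:diag}
H(x)=\Diag\big(1/g_1(x),\dots,1/g_M(x)\big).
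\end{equation}
We take $\sU=\mathcal I^M$, for an open interval $\mathcal I$, and smooth gains.

\begin{corollary}\label{cor:prop}
(i) If \eqref{eq:diag} is safe, then $g_a(x)=c(x)\phi_a(x_a)$ for some positive functions $c,\phi_1,\dots,\phi_M$.

(ii) If $g_a(x)=c(x)\phi(x_a)$ with smooth positive $c$ and $\phi$, then \eqref{eq:diag} is safe if and only if
\begin{equation}\label{eq:tangent}
(\forall s,t\in\mathcal I)\quad \phi(s)+\phi'(s)(t-s)\ge0 .
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Inequality \eqref{eq:tangent} is the scalar test of \cite{BB} for convexity of a Bregman divergence in its second argument. Here it is also necessary for convergence. We draw three consequences.

\emph{Coupled gains.} On $(0,1)^M$, the gains of the improved proportionate normalized least-mean-square (IPNLMS) filter \cite{BG} are proportional to $\tilde g_a=x_a+t\sum_bx_b+t'$. Here $t>0$ and $t'\ge0$ whenever its mixing parameter lies strictly between the two extremes. We have
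\[
\partial_1\partial_2\log(g_1/g_2)=t(1+t)\big(\tilde g_2^{-2}-\tilde g_1^{-2}\big),
\]
which is nonzero for $x_1\ne x_2$. By (i), this rule is unsafe.

\emph{Signed coefficients.} On $\mathcal I=(-1,1)$, condition \eqref{eq:tangent} reads $-1/(1-s)\le\phi'(s)/\phi(s)\le1/(1+s)$. Integration gives $\phi(s)\le(1+|s|)\phi(0)$. A safe rule of the form (ii) therefore gives any coefficient less than twice the gain of a zero coefficient.

For a concrete failure, let $M=N=2$ and $\phi(0.9)=5\phi(0.1)$. Inside $\sX=[-0.95,0.95]^2$, take
\[
\sQ_1:\ 5x_2-x_1\le-0.4,\qquad \sQ_2:\ 5x_1-x_2\le-0.4 .
\]
Both sets contain a ball around $(-0.5,-0.5)$. At $z_1=(0.9,0.1)$ and $z_2=(0.1,0.9)$, the vector $H(z_1)(z_2-z_1)$ is a positive multiple of the outer normal $(-1,5)$ of $\sQ_1$, and symmetrically for $z_2$. Each projection thus undoes the preceding consensus step, and $(z_1,z_2)$ is a deadlock.

\emph{Nonnegative coefficients.} On $\mathcal I=(0,1)$, every smooth positive concave $\phi$ satisfies \eqref{eq:tangent}, because its tangents lie above its graph. This includes $\phi(s)=s+s_0$ for any $s_0\ge0$, so the ratio of gains can be arbitrarily large. The power $\phi(s)=s^p$ is safe exactly when $0\le p\le1$. In \cite{ACS}, features are duplicated with opposite signs so that the coefficients become nonnegative and zeros cost no transmit energy. The same parametrization also makes room for safe, strongly proportionate gains.

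\section{Conclusion}
For bounded, slowly varying problems with a common interior ball, we have determined all smooth estimate-dependent metrics for which projection and noisy consensus always converge. For fixed constraints, we have also determined the graphs on which the other metrics can deadlock. These are worst-case statements, and an unsafe rule may work well on particular data. Convergence rates, nonsmooth rules, and the exact condition for convergence with fixed constraints on undirected networks remain open.

\appendix
Besides martingale convergence and the Poincar\'e lemma, the proofs use two classical results.

\emph{Robbins--Siegmund theorem} \cite{RS}. Let $Z_i$ and $Y_i$ be nonnegative and adapted, with $\E[Z_{i+1}\mid\sF_i]\le Z_i-Y_i+c_i$ for a summable sequence $c_i\ge0$. Then, almost surely, $Z_i$ has a finite limit and $\sum_iY_i<\infty$.

\emph{Darboux's theorem} \cite{Gei}. Let $\omega$ be a smooth $1$-form on a three-dimensional manifold, with $\omega\wedge d\omega\ne0$ at a point. In suitable local coordinates centered at that point, $\omega=dp_3+p_1dp_2-p_2dp_1$.

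\subsection{Proof of Theorem~\ref{thm:main}, (d)$\Rightarrow$(a), and of Proposition~\ref{prop:stream}}\label{app:suff}
Scalar factors do not affect projections, so we assume $H=\nabla^2f$. We first record a property of the network. It is of a known type \cite{TN,ACS}, and we include a short proof. Put $\Phi(i,j):=W_{i-1}\cdots W_j$ and $\Phi(j,j):=I$.

\begin{lemma}\label{lem:net}
There are $\delta>0$ and deterministic probability vectors $\pi_j$, with all entries at least $\delta$, such that $\Phi(i,j)\to\mathbf 1\pi_j^T$ as $i\to\infty$, and $\pi_j^T=\pi_{j+1}^TW_j$.
\end{lemma}
\begin{proof}
Split the times from $j$ onward into consecutive blocks on which $1\le\sum\beta_i\le2$. Since $[W_i]_{kk}\ge1-\beta_i+\beta_i\epsilon\ge\epsilon^{\beta_i}$, the product over a block has diagonal entries at least $\epsilon^2$. For $k\ne l$, its $(k,l)$ entry is at least $\epsilon^2\sum\beta_i[A_i]_{kl}$.

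Let $\mathcal S$ be a nonempty proper set of agents. Every $A_i$ has an entry $[A_i]_{kl}\ge\epsilon$ with $k\notin\mathcal S$ and $l\in\mathcal S$. Hence the block product has such an entry of size at least $q:=\epsilon^3/N^2$. By induction on $m\le N-1$, each column of a product of $m$ blocks has $m+1$ entries of size at least $q^m$. A product of $N-1$ blocks therefore has all entries at least $\delta:=q^{N-1}$. Such a matrix shrinks the difference between the largest and smallest entries of a vector by a factor of at most $1-\delta$.

In each column of $\Phi(i,j)$, the minimum is nondecreasing in $i$ and the maximum is nonincreasing. The column thus converges to a constant, which is at least $\delta$. The last claim follows from $\Phi(i,j)=\Phi(i,j+1)W_j$.
\end{proof}

Averaging with noise calls for a convex Lyapunov function, whereas $D_f(y,\cdot)$ is only quasiconvex. The interior ball leaves enough room to replace it by a convex function with nearly the same gradient directions.

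\begin{lemma}\label{lem:V}
Let $\sK\subset\sU$ be compact and convex, with $\sB(y,\rho)\subset\sK$. There are $c,r>0$ and a convex $V:\R^M\to[0,\infty)$ with Lipschitz gradient such that the following holds. If $x,x'\in\sK$, $\norm{x-x'}\le r$, and $d\in\R^M$ satisfies
\begin{equation}\label{eq:normal}
\ip{H(x')d}{x-y}\ge\rho\norm{H(x')d},
\end{equation}
then $V(x)\le V(x+d)-c\norm d$.
\end{lemma}
\begin{proof}
Choose $r_0\in(0,\rho/2]$ with $\sK':=\sK+\sB(0,r_0)\subset\sU$, and $\kappa>0$ with $H\succeq\kappa I$ on $\sK'$. Write $D:=D_f(y,\cdot)\ge0$, so that $\nabla D=F_y$ vanishes only at $y$. Set
\begin{gather*}
L:=\max_{\sK'}\norm{\nabla D},\quad T:=\max_{\sK}D,\quad R:=\diam\sK,\\
u:=\nabla D/\norm{\nabla D},\qquad \eta:=\kappa\rho/(8L).
\end{gather*}
For $t\ge0$, the set $\sC_t:=\{x\in\sK':D(x)\le t\}$ is compact, contains $y$, and is convex by (d). For a constant $\Gamma>0$ chosen below, define
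\[
V(x):=\frac12\int_0^Te^{\Gamma t}\dist(x,\sC_t)^2\,dt .
\]
This function is convex and has the Lipschitz gradient
\begin{equation}\label{eq:gradV}
\nabla V(x)=\int_0^Te^{\Gamma t}(x-p_t)\,dt,\qquad p_t:=\opP^I_{\sC_t}(x).
\end{equation}

We may assume $d\ne0$, and then \eqref{eq:normal} gives $\norm{x-y}\ge\rho$. Put $s:=D(x)$. The integrand in \eqref{eq:gradV} vanishes for $t\ge s$. On $[0,1/2]$, the derivative of $\tau\mapsto D(x+\tau(y-x))$ is at most $-\kappa\rho^2/2$. Hence, for $0<h\le\kappa\rho^2/4$, we have $s\ge h$ and
\begin{equation}\label{eq:dist}
\frac{s-t}{L}\le\norm{x-p_t}\le\frac{2hR}{\kappa\rho^2}\qquad(s-h\le t<s),
\end{equation}
where the lower bound holds because $D$ is $L$-Lipschitz on $\sK'$.

The map $u$ is uniformly continuous on $\{p\in\sK':\norm{p-y}\ge\rho/2\}$. We can therefore fix $h$, independently of $x$, so small that the upper bound in \eqref{eq:dist} is less than $r_0$ and $\norm{u(p_t)-u(x)}\le\eta$ for these $t$. Then $p_t$ is interior to $\sK'$ and $\nabla D(p_t)\ne0$. The Lagrange multiplier rule gives $x-p_t=\norm{x-p_t}\,u(p_t)$.

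By \eqref{eq:dist},
\[
J:=\int_{s-h}^se^{\Gamma t}\norm{x-p_t}\,dt\ge\frac{h^2}{8L}e^{\Gamma(s-h/2)}\ge\frac{h^2}{8L}.
\]
The part of \eqref{eq:gradV} with $t<s-h$ has norm at most $TRe^{\Gamma(s-h)}$. Fix $\Gamma$ with $8LTRh^{-2}e^{-\Gamma h/2}\le\eta$, so that this part is at most $\eta J$. We obtain
\[
\norm{\nabla V(x)-Ju(x)}\le2\eta J .
\]

Choose $r$ such that $\norm{H(x')^{-1}-H(x)^{-1}}\le\rho/(4L)$ for all $x,x'\in\sK$ at distance at most $r$. Let $\nu:=H(x')d$. By \eqref{eq:normal},
\[
\ip{u(x)}{H(x)^{-1}\nu}=\frac{\ip{x-y}{\nu}}{\norm{\nabla D(x)}}\ge\frac\rho L\norm\nu .
\]
Since $d=H(x')^{-1}\nu$ and $\kappa\norm d\le\norm\nu$, it follows that
\[
\ip{\nabla V(x)}{d}\ge J\Big(\frac\rho L-\frac{\rho}{4L}-\frac{2\eta}{\kappa}\Big)\norm\nu\ge\frac{h^2\kappa\rho}{16L^2}\norm d .
\]
Convexity of $V$ completes the proof.
\end{proof}

We now prove (a). Let $C_0\ge1$ be the square root of the largest condition number of $H$ on $\sX$. For $S\in H(\sX)$, the map $\opP^S_{\sQ}$ is $C_0$-Lipschitz and $\norm{x-\opP^S_{\sQ}(x)}\le C_0\dist(x,\sQ)$. Take $V,c,r$ from Lemma~\ref{lem:V} with $\sK=\sX$, and put $d_{k,i}:=\psi_{k,i+1}-\lambda_{k,i+1}$. Pathwise statements below hold almost surely.

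\emph{Step 1: the steps vanish.} The series $\sum_i\beta_i^2\norm{n_{k,i}}^2$ has finite expectation, so $\beta_in_{k,i}\to0$. As $\sX$ is bounded, $\psi_{k,i+1}-\lambda_{k,i}\to0$. For $i\ge1$ we have $\lambda_{k,i}\in\sQ_{k,i}$, so Assumption~\ref{as:prob}(ii) gives $\dist(\psi_{k,i+1},\sQ_{k,i+1})\to0$. Thus $d_{k,i}\to0$ and $\lambda_{k,i+1}-\lambda_{k,i}\to0$.

\emph{Step 2: the local corrections are summable.} Maximizing \eqref{eq:vi} over $q\in\sB(y,\rho)$ gives \eqref{eq:normal} with $x=\lambda_{k,i+1}$, $x'=\lambda_{k,i}$ and $d=d_{k,i}$. By Step~1 and Lemma~\ref{lem:V}, from some random time on,
\begin{equation}\label{eq:descent}
V(\lambda_{k,i+1})\le V(\psi_{k,i+1})-c\norm{d_{k,i}} .
\end{equation}
Let $\bar\lambda_{k,i}:=\sum_l[W_i]_{kl}\lambda_{l,i}\in\sX$. Since $V$ is convex and $\nabla V$ is Lipschitz, there is a constant $C$ with
\begin{align*}
V(\psi_{k,i+1})\le{}&\sum_l[W_i]_{kl}V(\lambda_{l,i})+\beta_i\ip{\nabla V(\bar\lambda_{k,i})}{n_{k,i}}\\
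&+C\big(\beta_i^2\norm{n_{k,i}}^2+\zeta_i\big).
\end{align*}
Multiply by $\pi_{k,i+1}$ and sum over $k$. By Lemma~\ref{lem:net}, the nonnegative quantity $\Lambda_i:=\sum_k\pi_{k,i}V(\lambda_{k,i})$ eventually satisfies
\begin{align*}
\Lambda_{i+1}\le{}&\Lambda_i-c\delta\sum_k\norm{d_{k,i}}+\xi_i\\
&+C\sum_k\big(\beta_i^2\norm{n_{k,i}}^2+\zeta_i\big),
\end{align*}
where $\xi_i:=\beta_i\sum_k\pi_{k,i+1}\ip{\nabla V(\bar\lambda_{k,i})}{n_{k,i}}$. The partial sums of $\xi_i$ form an $L^2$-bounded martingale, so they converge. Summing the inequality along each path yields $\sum_i\norm{d_{k,i}}<\infty$.

\emph{Step 3: convergence to a common point.} Fix one coordinate of $\R^M$, and collect that coordinate of all agents in vectors of $\R^N$. Then
\[
\lambda_{i+1}=W_i\lambda_i+\beta_in_i+(b_i-d_i).
\]
Define $v_0:=0$ and $v_{i+1}:=W_iv_i+\beta_in_i$. By Step~2, Lemma~\ref{lem:net} and dominated convergence,
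\[
\lambda_i-v_i=\Phi(i,0)\lambda_0+\sum_{j<i}\Phi(i,j+1)(b_j-d_j)
\]
converges to a multiple of $\mathbf 1$.

Next, $\bar v_i:=\pi_i^Tv_i=\sum_{j<i}\beta_j\pi_{j+1}^Tn_j$ is an $L^2$-bounded martingale, so it converges. By Jensen's inequality, $Z_i:=\sum_k\pi_{k,i}v_{k,i}^2$ satisfies $\E[Z_{i+1}\mid\sF_i]\le Z_i+\sigma^2\beta_i^2$, so it converges too. Hence $\sum_k\pi_{k,i}(v_{k,i}-\bar v_i)^2=Z_i-\bar v_i^2$ converges. Its limit is zero by Fatou's lemma, because
\[
\E\norm{v_i-\bar v_i\mathbf 1}^2\le N\sigma^2\sum_{j<i}\beta_j^2\norm{\Phi(i,j+1)-\mathbf 1\pi_{j+1}^T}^2
\]
tends to zero by dominated convergence. Since $\pi_{k,i}\ge\delta$, the vector $v_i$ converges to a multiple of $\mathbf 1$. Thus all $\lambda_{k,i}$ and $\psi_{k,i}$ converge to one point $x^\star\in\sX$.

\emph{Step 4: the limit is a solution.} For $t\in(0,1)$,
\[
(1-t)x^\star+ty=(1-t)\lambda_{k,i}+t\Big(y+\tfrac{1-t}{t}(x^\star-\lambda_{k,i})\Big).
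\]
For large $i$, the last bracket lies in $\sB(y,\rho)$, so the left-hand side lies in every $\sQ_{k,i}\cap\sX$. Letting $t\to0$ gives $x^\star\in\tilde\sQ$. \qed

\begin{proof}[Proof of Proposition~\ref{prop:stream}]
By Theorem~\ref{thm:main}, whose proof does not use this proposition, $H$ satisfies (d). Apply Lemma~\ref{lem:V} to a compact convex neighborhood $\sK\subset\sU$ of $\sX$, and reduce $r$ so that $\sX+\sB(0,r)\subset\sK$. Set $\mu_0:=\min\{1,r/(2C_0^2\diam\sX)\}$.

Let $q:=\opP^S_{\sQ_{k,i+1}}(\psi)$ and $p:=(1-\mu)\psi+\mu q$. As before, $\psi-\lambda_{k,i}\to0$. Moreover, $\norm{\psi-p}\le\mu C_0\norm{\psi-y}$ and $\norm{\lambda_{k,i+1}-\lambda_{k,i}}\le C_0\norm{p-\lambda_{k,i}}$. So both $p$ and $\lambda_{k,i+1}$ are eventually within $r$ of $\lambda_{k,i}$. With $\nu:=S(\psi-q)$,
\[
\ip{\nu}{p-y}=\ip{\nu}{q-y}+(1-\mu)\ip{\nu}{S^{-1}\nu}\ge\rho\norm\nu .
\]
Lemma~\ref{lem:V} therefore applies to $(x,d)=(p,\psi-p)$. It also applies to $(\lambda_{k,i+1},p-\lambda_{k,i+1})$, because $\sB(y,\rho)\subset\sX$. This gives \eqref{eq:descent} with $\norm{\psi-p}+\norm{p-\lambda_{k,i+1}}$ in place of $\norm{d_{k,i}}$, and Steps~2 and~3 go through. Finally, $\norm{\psi-q}=\norm{\psi-p}/\mu\to0$, so Step~4 applies to the points $q\in\sQ_{k,i+1}$.
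\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, remaining implications}\label{app:nec}
Clearly (a) implies (b) and (c). We show that both fail when (d) fails. An \emph{uphill loop} is a smooth periodic curve $\gamma$ in $\sU$ such that, for some $y\in\sU$, we have $\ip{F_y(\gamma(t))}{\gamma'(t)}>0$ for all $t$. Multiplying $H$ by a positive function does not change the uphill loops or cycles.

\begin{lemma}\label{lem:hess}
If $H$ has no uphill loop, then $H=w\nabla^2f$ for some smooth $w>0$ and $f$.
\end{lemma}
\begin{proof}
The $1$-forms $\theta_a:=\sum_bH_{ab}\,dx_b$ are a basis at every point. Put $\omega_y:=\ip{F_y}{dx}=\sum_a(x_a-y_a)\theta_a$. Since $H$ is symmetric, $\sum_adx_a\wedge\theta_a=0$, and so
\begin{equation}\label{eq:domega}
d\omega_y=\sum_a(x_a-y_a)\,d\theta_a .
\end{equation}
It suffices to find a smooth $1$-form $\tau$ with
\begin{equation}\label{eq:tau}
d\theta_a=\tau\wedge\theta_a\ \text{ for all }a,\qquad d\tau=0 .
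\end{equation}
Indeed, then $\tau=d\chi$ on the convex set $\sU$, and every $e^{-\chi}\theta_a$ is closed. Hence $e^{-\chi}H$ is a Jacobian matrix. Being symmetric, it is a Hessian.

\emph{Case $M\ge3$.} Suppose that $\omega_y\wedge d\omega_y\ne0$ at some point. The same holds for its restriction to some three-dimensional affine subspace through that point. In Darboux coordinates there, a small counterclockwise circle about the origin of the plane $p_3=0$ is an uphill loop. Therefore $\omega_y\wedge d\omega_y=0$ on $\sU$ for all $y\in\sU$.

At a fixed $x$, this expression is a quadratic form in $x-y$ by \eqref{eq:domega}, and $x-y$ ranges over a neighborhood of zero. Thus
\[
\theta_a\wedge d\theta_b+\theta_b\wedge d\theta_a=0\quad\text{for all }a,b .
\]
The case $a=b$ gives $d\theta_a=\sum_{c\ne a}t_{ac}\,\theta_c\wedge\theta_a$ with smooth coefficients. For distinct $a,b,c$, the coefficient of $\theta_a\wedge\theta_c\wedge\theta_b$ in the same identity is $t_{bc}-t_{ac}$. So $t_{ac}=:t_c$ does not depend on $a\ne c$, and $\tau:=\sum_ct_c\theta_c$ satisfies the first part of \eqref{eq:tau}. Differentiating it gives $d\tau\wedge\theta_a=0$ for all $a$. Choosing $a\notin\{b,c\}$ shows that the coefficient of $\theta_b\wedge\theta_c$ in $d\tau$ vanishes.

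\emph{Case $M=2$.} We can always write $d\theta_1=t_2\,\theta_2\wedge\theta_1$ and $d\theta_2=t_1\,\theta_1\wedge\theta_2$. Then $\tau:=t_1\theta_1+t_2\theta_2$ satisfies the first part of \eqref{eq:tau}, and $d\omega_y=\tau\wedge\omega_y$ by \eqref{eq:domega}.

Suppose that $d\tau\ne0$ at a point $y$, and use polar coordinates $(r,\vartheta)$ about $y$. Let $\chi(x)$ be the integral of $\tau$ along the segment from $y$ to $x$. Replacing $H$ by $e^{-\chi}H$ replaces $\tau$ by $\tau-d\chi$. We may thus assume $\tau=t(r,\vartheta)\,d\vartheta$, with $t(0,\vartheta)=0$. As $d\tau=\partial_rt\,dr\wedge d\vartheta$, the function $t$ is nonzero and of one sign for all small $r>0$.

The coefficient $g$ of $dr$ in $\omega_y$ is positive for $r>0$, since $H$ is positive definite. With $G(r,\vartheta):=\int_0^rg(s,\vartheta)\,ds$, we have $\omega_y=dG+q\,d\vartheta$ for a function $q$ with $q(0,\vartheta)=0$. The identity $d\omega_y=\tau\wedge\omega_y$ becomes $\partial_rq=-tg$. Hence $q$ is also nonzero and of one sign for small $r>0$. A small positive level set of $G$ is a smooth closed curve $r=r(\vartheta)$, and on it $\omega_y=q\,d\vartheta$. One of its two orientations is an uphill loop, a contradiction.
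\end{proof}

Suppose now that (d) fails and that there is no uphill loop. By Lemma~\ref{lem:hess}, $H=w\nabla^2f$, and some $D_f(y,\cdot)$ is not quasiconvex. On some segment, it then takes an interior value larger than both end values. By the mean value theorem, its derivative along the segment is positive at a point $z_1$ and negative at a later point $z_2$. The pair $(z_1,z_2)$ is an uphill cycle. Thus, if (d) fails, there is an uphill loop or an uphill cycle of length two.

To build constraints, define $\sQ(z):=\conv(\{z\}\cup\sB(y,\rho))$. By \eqref{eq:vi},
\begin{multline}\label{eq:pin}
\ip{Sv}{z-y}>\rho\norm{Sv}\\
\Longrightarrow\quad\opP^S_{\sQ(z)}(z+tv)=z\ \text{ for all }t\ge0 .
\end{multline}
Below, $\rho$ is small enough that $\sB(y,\rho)\subset\sU$, and $\sX$ is the convex hull of this ball and the cycle or loop.

\emph{Failure of (c).} Sampling an uphill loop at a sufficiently fine uniform mesh gives an uphill cycle. So in both cases there is an uphill cycle $(z_1,\dots,z_m)$. On the ring with $m$ agents, take $\sQ_k=\sQ(z_k)$. For small $\rho$, \eqref{eq:pin} applies with $z=z_k$, $S=H(z_k)$ and $v=z_{k+1}-z_k$. Hence the cycle is a deadlock.

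\emph{Failure of (b).} Let $(A_i)$ be arbitrary. Given an uphill cycle $(z_1,z_2)$, assign $\sQ(z_1)$ and $\sQ(z_2)$ to agents $1$ and $2$, and $\sX$ to the others. Start agent $2$ at $z_2$ and all other agents at $z_1$. By induction and \eqref{eq:pin}, all estimates stay on the segment $[z_1,z_2]$, while $\lambda_{1,i}=z_1$ and $\lambda_{2,i}=z_2$ for all $i$.

Given an uphill loop $\gamma$, put $t_0=0$, $t_{i+1}=t_i-h/(i+1)$ and $z_i=\gamma(t_i)$, where $h>0$. Give every agent the sets $\sQ(z_i)$ and the initial point $z_0$. Assumption~\ref{as:prob} holds because $z_{i+1}-z_i\to0$. Uniformly in $i$,
\[
z_i-z_{i+1}=\frac{h}{i+1}\big(\gamma'(t_i)+O(h)\big).
\]
For small $h$ and $\rho$, \eqref{eq:pin} therefore applies for every $i$ with $z=z_{i+1}$, $S=H(z_i)$ and $v=z_i-z_{i+1}$. The consensus step does not move agents that agree, so $\lambda_{k,i}=z_i$ for all $k$ and $i$. These points travel around the loop forever and do not converge. \qed

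\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}
Write $v_k:=\sum_lA_{kl}(x_l-x_k)$. By \eqref{eq:vi}, points $x_k\in\sQ_k$, not all equal, form a deadlock exactly when $\ip{H(x_k)v_k}{q-x_k}\le0$ for all $k$ and all $q\in\sQ_k$. In a deadlock, every $y\in\bigcap_k\sQ_k$ thus satisfies, for all $k$,
\begin{equation}\label{eq:ckl}
\sum_lA_{kl}c_{kl}\ge0,\qquad c_{kl}:=\ip{F_y(x_k)}{x_l-x_k}.
\end{equation}

\emph{(i)} Suppose that a deadlock exists. By avoiding finitely many hyperplanes, choose $y$ in the common ball so that $c_{kl}\ne0$ whenever $x_k\ne x_l$. Call $k$ \emph{active} if it has an edge $k\to l$ with $x_l\ne x_k$. Active agents exist by strong connectivity. For an active $k$, \eqref{eq:ckl} gives an edge $k\to s(k)$ with $c_{k,s(k)}>0$. For any other $k$, let $s(k)$ be the next agent on a shortest path to the active agents, so that $x_{s(k)}=x_k$.

The map $s$ has a periodic orbit, which is a simple cycle of $\sG$. This orbit contains an active agent, since otherwise the distance to the active agents would decrease all the way around it. The positions of its active agents, taken in order, form an uphill cycle of length at most $\ell$.

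Conversely, let $(z_1,\dots,z_m)$ be an uphill cycle for $y$, with $m\le\ell$. Mark agents $k_1,\dots,k_m$ in order along a longest cycle of $\sG$. Let $s(k)$ be the successor of $k$ on this cycle or, for $k$ off the cycle, on a shortest path to it. For $0\le t<1/(2N)$, let the stochastic matrix $A^t$ have weight $1/2$ on the edges $k\to s(k)$, weight $t$ on the other edges of $\sG$, and the remaining mass on the diagonal.

Put $x_{k_j}=z_j$, and determine the unmarked positions by $v_k=0$. In the Markov chain $A^t$, the marked set is reachable from every state, also for $t=0$. This linear system is therefore nonsingular. Its solution is continuous in $t$, and each $x_k$ is the average of the $z_j$ under the hitting distribution of the marked set. At $t=0$ we get $v_{k_j}=(z_{j+1}-z_j)/2$. Hence $\ip{H(z_j)v_{k_j}}{z_j-y}>0$ for all $j$ when $t>0$ is small. Assign $\sQ(z_j)$ to agent $k_j$ and $\sX$ to the unmarked agents. For small $\rho$, \eqref{eq:pin} shows that $(x_k)$ is a deadlock.

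\emph{(ii)} Take $\sQ_k=\sQ(z_k)$ as in Appendix~\ref{app:nec}. Each $q-z_k$ with $q\in\sQ_k$ is a nonnegative multiple of $y'-z_k$ for some $y'\in\sB(y,\rho)$. The strict inequality in \eqref{eq:pin} therefore gives $c_1>0$ such that
\[
\tfrac12\ip{H(z_k)(z_{k+1}-z_k)}{q-z_k}\le-2c_1\norm{q-z_k}
\]
for all $k$ and $q\in\sQ_k$. Put $e_{k,i}:=\lambda_{k,i}-z_k$, $v_{k,i}:=(\lambda_{k+1,i}-\lambda_{k,i})/2$ and $S:=H(\lambda_{k,i})$. By continuity, there is $r>0$ such that
\[
\ip{Sv_{k,i}}{e_{k,i}}\le-c_1\norm{e_{k,i}}\quad\text{if }\max_l\norm{e_{l,i}}\le r .
\]
Let $U_{k,i}:=e_{k,i}^TH(\lambda_{k,i})e_{k,i}$ and $a_i:=\beta_i(1+\norm{n_{k,i}})$. Below, $C$ may change from line to line. The projection fixes $z_k$ and is nonexpansive in the $S$-norm, so
\begin{multline*}
e_{k,i+1}^TSe_{k,i+1}\le U_{k,i}\\
+2\beta_i\ip{Se_{k,i}}{v_{k,i}+n_{k,i}}+Ca_i^2 .
\end{multline*}
The increment $\Delta:=\norm{\lambda_{k,i+1}-\lambda_{k,i}}$ is at most $C\min\{1,a_i\}$. Since $H$ is Lipschitz on $\sX$, replacing $S$ by $H(\lambda_{k,i+1})$ on the left costs at most
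\[
C\Delta(\norm{e_{k,i}}+\Delta)^2\le Ca_i\norm{e_{k,i}}^2+Ca_i^2 .
\]
Reduce $r$ so that the conditional expectation of the first term on the right is at most $c_1\beta_i\norm{e_{k,i}}$. Then $U_i:=\sum_kU_{k,i}$ satisfies
\[
\E[U_{i+1}\mid\sF_i]\le U_i-c_1\beta_i\sum_k\norm{e_{k,i}}+C\beta_i^2
\]
before the first time $i_1$ at which $\max_l\norm{e_{l,i}}>r$.

We have $U_{i_0}=0$, and $U_{i_1}\ge\kappa r^2$ on $\{i_1<\infty\}$, where $H\succeq\kappa I$ on $\sX$. Taking expectations of the stopped process gives $\kappa r^2\,\mathbb P(i_1<\infty)\le C\sum_{i\ge i_0}\beta_i^2$. On $\{i_1=\infty\}$, the Robbins--Siegmund theorem, applied to the stopped process, shows that $U_i$ converges and $\sum_i\beta_i\sum_k\norm{e_{k,i}}<\infty$. Since $\sum_i\beta_i=\infty$, the limit is zero.

\emph{(iii)} Write $F_y(x)=x+E(x)$, where $E$ is $\eta$-Lipschitz. For a closed polygon with $m$ increments $\Delta_j:=z_{j+1}-z_j$, we have $\sum_j\ip{z_j}{\Delta_j}=-\frac12\sum_j\norm{\Delta_j}^2$. Every vertex is within half the perimeter of $z_1$, so
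\begin{align*}
\sum_j\ip{E(z_j)}{\Delta_j}&=\sum_j\ip{E(z_j)-E(z_1)}{\Delta_j}\\
&\le\frac\eta2\Big(\sum_j\norm{\Delta_j}\Big)^2\le\frac{\eta m}{2}\sum_j\norm{\Delta_j}^2 .
\end{align*}
Hence there is no uphill cycle with $m\le1/\eta$, and (i) gives the first claim. If $A$ is reversible, then \eqref{eq:ckl} gives
\begin{align*}
0&\le\sum_{k,l}p_kA_{kl}c_{kl}\\
&=-\frac12\sum_{k,l}p_kA_{kl}\ip{F_y(x_k)-F_y(x_l)}{x_k-x_l}\\
&\le-\frac{1-\eta}{2}\sum_{k,l}p_kA_{kl}\norm{x_k-x_l}^2 .
\end{align*}
By connectivity all $x_k$ coincide, so there is no deadlock. \qed

\subsection{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
(i) Rules with the same $f$ generate the same projections, so sufficiency follows from Theorem~\ref{thm:main}. Conversely, every member of $\mathcal H$ must be safe, and it remains to show that any two members $H_1,H_2$ are proportional at every $x\in\sU$.

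If not, $H_1(x)d$ and $H_2(x)d$ are linearly independent for some $d$. Choose $y\in\sU$ near $x$ with
\[
\ip{H_1(x)d}{x-y}>0>\ip{H_2(x)d}{x-y}.
\]
Put $z_1=x$ and $z_2=x+td$. For small $t,\rho>0$, \eqref{eq:pin} applies to $(z,S,v)=(z_1,H_1(z_1),d)$ and to $(z_2,H_2(z_2),-d)$. Two agents with the rules $H_k$ and the sets $\sQ(z_k)$ therefore deadlock.

(ii) A rule $w(x)S$ satisfies (d) with a quadratic $f$. Conversely, let (d) hold on $\R^M$. Fix $x$, and write $S=\nabla^2f(x)$ and $\mathcal T=\nabla^3f(x)$. If $d^TSu=0$ and $y=x-tu$, then $h\mapsto D_f(y,x+hd)$ is critical at zero, with second derivative $d^TSd+t\,\mathcal T[d,d,u]$. By quasiconvexity, this is nonnegative for every real $t$, so $\mathcal T[d,d,u]=0$.

The cubic form $\mathcal T[d,d,d]$ thus has zero tangential derivative on the connected ellipsoid $d^TSd=1$. It is constant there and odd, so it vanishes. Hence $\nabla^3f\equiv0$.
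\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prop}]
(i) By (d), $H=w\nabla^2f$ with $\nabla^2f$ diagonal. On a box, $\partial_af$ then depends only on $x_a$. Take $c=1/w$ and $\phi_a=1/\partial_a^2f$.

(ii) Choose $f(x)=\sum_a\varphi(x_a)$ with $\varphi''=1/\phi$. Then $D_f(y,x)=\sum_aD_\varphi(y_a,x_a)$, and
\[
\partial_s^2D_\varphi(t,s)=\frac{\phi(s)+\phi'(s)(t-s)}{\phi(s)^2}.
\]
Under \eqref{eq:tangent}, every $D_f(y,\cdot)$ is convex, so the rule is safe. If \eqref{eq:tangent} fails at $(s,t)$, let $d=(1,-1,0,\dots,0)$. The function $h\mapsto D_f(t\mathbf 1,s\mathbf 1+hd)$ is even and has a negative second derivative at zero. For small $h>0$, the two points $s\mathbf 1\pm hd$ therefore form an uphill cycle. By Theorem~\ref{thm:graph}(ii), the rule is unsafe.
\end{proof}

\end{document}
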